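# The Hardness of Sample Rejection on Random Bayesian Networks under Feige's Hypothesis: the $k$-Test and a Refutation Threshold at One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-test of Yu and van Engelen predicts sample rejection by comparing the clause density $r$ of a Bayesian network with $2^k/k$. This paper proves the prediction, to within a factor of three, for likelihood sampling on networks whose zeros form a random $k$-CNF. Below $2^k/k$ a simple rejection algorithm makes the rejection rate tend to 0. From $3\cdot 2^k/k$ on, the rate tends to 1 for *every* polynomial-time rejection algorithm, assuming Feige's random 3-SAT hypothesis.

The proof rests on a sharp threshold for refuting random formulas with $\alpha n$ 2-clauses and $\Delta n$ 3-clauses, where $\Delta$ is a large constant. For resolution the threshold is known to be $\alpha=1$. We show that for polynomial-time algorithms it is $\alpha=1/2$. Above $1/2$ a semidefinite program refutes the formula. Below $1/2$ refutation is as hard as for random 3-SAT. For sum-of-squares proofs, both lower bounds hold unconditionally.

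## 1 Introduction

A *Bayesian network with deterministic causalities* has zeros in its probability tables, and a sampler that meets a zero must discard its sample. Practical samplers therefore test each partial sample, by constraint propagation or by search, and avoid values that provably lead nowhere [12]. Yu and van Engelen [17] call such a test an *approximate rejection algorithm*.

They make two contributions. The first is a theorem: unless $\mathbf{NP}\subseteq\mathbf{RP}$, no polynomial-time rejection algorithm keeps the rejection rate away from 1 on all networks. The second is the *$k$-test*, which encodes the zeros as a $k$-CNF of density $r$ and predicts the rejection rate from the ratio $r:2^k/k$. The test is supported by experiments and by an analogy with random $k$-SAT.

However, the theorem concerns worst-case networks and does not explain the value $2^k/k$. The analogy does not explain it either, since for large $k$ satisfying assignments can be found up to density $(1-o(1))2^k\ln k/k$ [5]. Lower bounds at order $2^k/k$ are known for procedures limited to resolution [2]. They leave open whether a stronger test could move the threshold.

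This paper shows that, under Feige's hypothesis [8], no polynomial-time test moves the threshold of likelihood sampling on random networks by more than a factor of three. For large $k$ there is thus a wide range of densities in which a consistent configuration is easy to find, yet no efficient rejection algorithm steers the sampler to one with constant probability.

The difficulty is that a partial sample leaves behind a formula with a linear number of 2-clauses. Achlioptas, Beame and Molloy [1] proved that these do not give resolution a short refutation until their density reaches 1. The same statement for general algorithms turns out to be false. The correct density is $1/2$, the point at which the undirected graph of the 2-clauses acquires a giant component.

Section 2 defines the networks and the sampler. Section 3 connects rejection with refutation. Section 4 states the results, and Section 5 discusses earlier work and what remains open. The main proofs are in Appendix A.

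## 2 Background

This section fixes the networks and the sampling process.

### 2.1 Bayesian Networks

**Definition 1** *Let $F$ be a $k$-CNF with variables $x_1,\dots,x_n$ and $m$ clauses. The network $BN(F)$ has the $x_i$ as independent, uniform binary roots. For each clause it has a child that equals the truth value of the clause. The evidence states that all children are true.*

A configuration of the roots is *consistent* with the evidence exactly when it is a *solution*, that is, a satisfying assignment of $F$. The *$k$-test ratio* is
$$\rho=\frac{r}{2^k/k},\qquad r=m/n .$$
Thus we count variables and clauses after the evidence has been substituted.

### 2.2 Likelihood Sampling with a Rejection Algorithm

**Definition 2** *A* rejection algorithm *receives $F$ and values for $x_1,\dots,x_i$, and accepts or rejects. It may be randomized, but it must always accept values that extend to a solution.*

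The sampler draws a uniform $\omega\in\{0,1\}^n$. For $i=1,\dots,n$ it sets $x_i=\omega_i$ if $(x_1,\dots,x_{i-1},\omega_i)$ is accepted, and $x_i=1-\omega_i$ otherwise. This is the sampler of [17, Eq. (9)] with the prior as importance function. Its *rejection rate* is the probability that the finished sample is inconsistent.

For satisfiable $F$, the *backtrack-free sample* $\sigma^*(F,\omega)$ is the result when exactly the extendible values are accepted. It is the lexicographically first solution when $\omega_i$ is the preferred value of $x_i$. Backtracking samplers such as SampleSearch [12], with their random values drawn in advance, compute $\sigma^*$.

## 3 The $k$-Test and Refutation

This section explains why a successful sampler must refute random formulas, and identifies those formulas.

### 3.1 Hardness of Sample Rejection

**Lemma 1** *With any rejection algorithm, a consistent sample equals $\sigma^*(F,\omega)$.*

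**Proof.** Let $x$ be a consistent sample. If $x_i=\omega_i$, then $x$ shows that $(x_1,\dots,x_{i-1},\omega_i)$ is extendible. Otherwise these values were rejected, so they are not extendible. These two properties define $\sigma^*$. $\square$

A *refutation algorithm* answers "unsatisfiable" or "unknown". It may be randomized, but it never calls a satisfiable formula unsatisfiable. We use Feige's hypothesis [8, Hypothesis 1] in the following form.

**Assumption 1** *There is no constant $D$ for which a polynomial-time refutation algorithm refutes a random 3-CNF with $n$ variables and $Dn$ clauses with probability at least $1/2$, for infinitely many $n$. The clauses are independent and uniform, each on three distinct variables.*

Known algorithms need on the order of $n^{3/2}$ clauses [9]. The probability $1/2$ can be replaced by any constant $\delta>0$: split a denser formula into $\lceil 2/\delta\rceil$ blocks and try to refute each.

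### 3.2 Random $k$-SAT

Outside Assumption 1, a random $j$-clause is a $j$-tuple of independent uniform literals. For $c=(c_2,\dots,c_k)$, the formula $M_n(c)$ has $\lfloor c_jn\rfloor$ independent random $j$-clauses for each $j$. Its Poisson version $P_n(c)$ contains each $j$-tuple with an independent Poisson multiplicity of mean $c_jn/(2n)^j$. The random $k$-CNF is $F_k(n,r)=M_n(0,\dots,0,r)$.

With probability bounded away from zero, no clause repeats a variable and no two clauses have the same literals. Statements that hold *with high probability* (w.h.p.) therefore carry over to the usual model.

If a fraction $t$ of the variables of $F_k(n,r)$ is given fixed values, the expected number of remaining $j$-clauses per unassigned variable is
$$c_j(t)=r\binom kj (t/2)^{k-j}(1-t)^{j-1}.\tag{1}$$
In particular $c_2(t)=2\rho(k-1)t^{k-2}(1-t)$. Its maximum is $\rho/\rho_k$, where
$$\rho_k=\frac12\Big(\frac{k-1}{k-2}\Big)^{k-2}\in[1,e/2).$$

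### 3.3 The Propagation Algorithm

Algorithm 1 follows $\omega$ and corrects it by local reasoning only. A clause is *unit* if one position is unassigned and all others are false. *Unit propagation* makes such literals true, one at a time, until none remains or a clause is falsified.

The algorithm reads $F$ in a restricted way. Each time it sets a variable, it looks up the multiplicity in $F$ of every $k$-tuple with no true literal and at most one unassigned position. These tuples become *exposed*, and they stay exposed if the setting is undone. Ties are broken by a fixed order on literals.

> **Procedure** Propagate$(F,\omega,t_0)$
>
> Start with the empty assignment $\tau$. While $\tau$ assigns fewer than $t_0n$ variables:
>
> 1. Let $K$ consist of the exposed clauses not satisfied by $\tau$, with their false literals deleted. If $K$ is not a satisfiable 2-CNF, abort.
> 2. If $K$ implies a literal, let $\ell$ be such a literal. Otherwise let $\ell$ be "$x_i=\omega_i$" for the first unassigned $x_i$. The latter is a *free choice*.
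> 3. Run a *trial*: add $\ell$ to $\tau$ and apply unit propagation. If a clause is falsified, the trial *fails* and is undone.
>
> Return $\tau$.

**Algorithm 1**: Propagate

After a failed trial $K$ implies $\neg\ell$, and a second consecutive failure causes an abort. So there are at most $2n$ trials.

**Lemma 2** *If $\sigma^*(F,\omega)$ does not extend the output $\tau$, then no solution extends $\tau$.*

**Proof.** Consider the first literal of $\tau$ that is false in $\sigma^*$. It is not implied by $F$ and the earlier literals, so it is a free choice $x_i=\omega_i$. At that moment $x_1,\dots,x_{i-1}$ were assigned as in $\sigma^*$. Since $\sigma^*_i\ne\omega_i$, the first $i$ values of $\tau$ are not extendible. $\square$

Suppose that $\tau$ is not extendible. Then any consistent sample, by disagreeing with $\tau$, refutes the formula that $\tau$ leaves behind. That formula is essentially random, with densities (1).

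## 4 Results

This section states the two theorems. Throughout, $k\ge3$ and all densities are fixed, and $n\to\infty$.

**Theorem 1**

*(a) For every $\alpha>1/2$ there are a constant $\Delta(\alpha)$ and a deterministic polynomial-time algorithm that refutes $M_n(c)$ w.h.p. whenever $c_2=\alpha$ and $c_3\ge\Delta(\alpha)$.*

*(b) Let $c_2<1/2$, and let $c_3,\dots,c_k$ be arbitrary. Under Assumption 1, every polynomial-time refutation algorithm refutes $M_n(c)$ with probability $o(1)$.*

Assumption 1 is also necessary for (b). If it fails, the 3-clauses alone can be refuted when $c_3$ is large.

**Theorem 2** *Let $F=F_k(n,r)$ have $k$-test ratio $\rho$.*

*(a) If $\rho<\rho_k$, some polynomial-time rejection algorithm has rejection rate $o(1)$ on $BN(F)$ w.h.p.*

*(b) Let $\rho\ge3$. Under Assumption 1, every polynomial-time rejection algorithm has rejection rate $1-o(1)$ on $BN(F)$ w.h.p. More generally, every polynomial-time algorithm that on all inputs returns either $\sigma^*(F,\omega)$ or "fail" succeeds with probability $o(1)$.*

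Part (a) is essentially due to Chao and Franco [4] and Frieze and Suen [10]. It is included because it follows from a lemma that we need anyway. Part (b) is of interest when $F$ is satisfiable. For large $k$ this includes the range $3\le\rho\le(1-o(1))\ln k$, where a solution can even be found in polynomial time [5].

For *sum-of-squares* (SOS) refutations, defined in Appendix A.5, no assumption is needed.

**Corollary 1** *W.h.p. the SOS degree needed to refute $M_n(c)$ is $\Omega(n)$ if $c_2<1/2$, and at most 6 if $c_2>1/2$ and $c_3\ge\Delta(c_2)$. If $\rho\ge3$, the rejection rate is $1-o(1)$ w.h.p. for every rejection algorithm whose rejections have SOS proofs of degree $o(n)$.*

| 2-clause density | Resolution size [1] | SOS degree | Polynomial-time refutation |
|---|---|---|---|
| $c_2<1/2$ | exponential | $\Omega(n)$ | no, under Assumption 1 |
| $1/2<c_2<1$ | exponential | at most 6 | yes |
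| $c_2>1$ | polynomial | at most 6 | yes |

Table 1: Refuting $M_n(c_2,c_3)$ when $c_3$ is a sufficiently large constant

## 5 Conclusions

Under Feige's hypothesis, $2^k/k$ is the right scale for likelihood sampling on random networks, whatever polynomial-time reasoning is used to reject values. This is an average-case counterpart of the worst-case theorem of [17], located within a factor of three of the density used by the $k$-test.

The closest earlier work is by Achlioptas, Beame and Molloy [1, 2]. We take from them the plan of following unit propagation until the remaining formula is unsatisfiable but still has few 2-clauses. Their lower bounds are for resolution. Theorem 1(b) replaces them by a reduction that applies to all efficient algorithms, and Theorem 1(a) shows that for large $c_3$ this must stop at $1/2$.

Semidefinite relaxations of mixed 2- and 3-CNFs were studied by de Klerk and van Maaren [7], through experiments and rounding schemes. Our use of pair statistics of 3-clauses follows Feige [8], and our use of Grothendieck's inequality follows Guédon and Vershynin [14]. The density $1/2$ is also where random MAX CUT has its transition [6]. We know of no earlier result that identifies it as a refutation threshold for these formulas.

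The results fall short in three ways. First, the range $\rho_k\le\rho<3$ is not settled. Second, Theorem 2(b) bounds the success probability by $o(1)$. This rules out polynomial-time backtracking for one $\omega$, but not polynomially many restarts with fresh $\omega$. Third, importance functions and sampling orders that adapt to $F$ are not covered.

## A Appendix

The *graph* of a 2-CNF has the variables as vertices and one edge per clause. Loops and double edges count as cycles. We use these standard facts about a graph with $n$ vertices and $(\alpha+o(1))n$ independent uniform edges [15].

* If $\alpha>1/2$, then w.h.p. some component has at least $\kappa n$ more edges than vertices, where $\kappa=\kappa(\alpha)>0$.
* If $\alpha<1/2$, then w.h.p. every component has at most one cycle. For each $\gamma>0$ there is a $B$ such that w.h.p. at most $\gamma n$ vertices lie in components that have a cycle or more than $B$ vertices. Two given vertices are connected with probability $O(1/n)$, and a given vertex is connected to a cycle with probability $O(1/n)$.

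### A.1 Refutation above One Half

The 2-clauses force every solution to correlate with their majority vote. The 3-clauses forbid a correlation with any vector chosen independently of them. One semidefinite program certifies both facts.

**Proof of Theorem 1(a).** Write true as $1$ and false as $-1$. Let $H$ be the list of 2-clauses. A *vector assignment* $y$ consists of unit vectors $y_0,y_1,\dots,y_n$, with $y_{\neg v}=-y_v$.

*The 2-clauses.* Call a 2-clause *even* under an assignment if its two literals have equal values. Given the graph and an assignment, each clause is even independently with probability $1/2$. Take a union bound over the assignments of the component with $\kappa n$ excess edges. The probability that some assignment has at most $\beta n$ even clauses is at most
$$2^{-\kappa n}\sum_{i\le\beta n}\binom{|H|}{i}+o(1).$$
This is $o(1)$ for a small constant $\beta$. Choose $\beta$ so that also $\gamma=\beta^2/\alpha\le1/4$.

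Round a vector assignment by a random hyperplane [11]. The clause $(a,b)$ becomes even with probability $\varphi_{ab}/\pi$, where $\varphi_{ab}$ is the angle between $y_a$ and $-y_b$. Hence $\sum_H\varphi_{ab}/\pi\ge\beta n$. Since $1-\cos\varphi\ge2(\varphi/\pi)^2$ on $[0,\pi]$, Cauchy–Schwarz gives, for every $y$,
$$\sum_{(a,b)\in H}\big(1+\langle y_a,y_b\rangle\big)\ge2\gamma n.\tag{2}$$

*The weights.* Let $d(\ell)$ be the number of occurrences of $\neg\ell$ in $H$, and let $w(\ell)=\min(d(\ell),B)$. Each $d(\ell)$ is binomial with mean at most $\alpha$. For a large constant $B$, the bounded differences inequality gives $\sum_\ell(d(\ell)-w(\ell))\le\gamma n$ w.h.p. Put
$$W=\frac1{2n}\sum_\ell w(\ell)\ge\frac14,\qquad z=\frac1{2n}\sum_\ell w(\ell)\,y_\ell .$$
Then
$$2n\langle y_0,z\rangle\le\gamma n-\sum_{(a,b)\in H}\langle y_0,y_a+y_b\rangle.\tag{3}$$

*The program.* Let $T(y)$ be the average, over the 3-clauses $(a,b,c)$, of
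$$w(a)w(b)w(c)\Big[\langle y_0,y_a+y_b+y_c\rangle-\langle y_a,y_b\rangle-\langle y_a,y_c\rangle-\langle y_b,y_c\rangle\Big].$$
Define
$$Q(y)=T(y)+\frac{3W^2}{2n}\sum_{(a,b)\in H}\Big[\langle y_0,y_a+y_b\rangle-1-\langle y_a,y_b\rangle\Big].$$
If $x$ is a solution and $y_v=x_vy_0$, every bracket of the first kind is 0 or 2, and every bracket of the second kind is 0. So $\max Q\ge0$ for every satisfiable formula.

Now condition on $H$. For fixed $y$,
$$\mathbf E\,T(y)=3W^2\langle y_0,z\rangle-3W\|z\|^2\le3W^2\langle y_0,z\rangle .$$
By (2) and (3),
$$Q(y)\le T(y)-\mathbf E\,T(y)-\tfrac32W^2\gamma\le T(y)-\mathbf E\,T(y)-\tfrac{3}{32}\gamma .$$

We can write $T(y)-\mathbf E\,T(y)=\sum_{i,j}A_{ij}\langle y_i,y_j\rangle$. Here $A$ is the centered average of $\lfloor c_3n\rfloor$ independent matrices, each with entries of total absolute value at most $6B^3$. Put $\delta=\gamma/32$. For fixed $u,v\in\{\pm1\}^{n+1}$, Hoeffding's inequality gives
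$$\Pr(u^{\top}Av>\delta)\le\exp\big(-\lfloor c_3n\rfloor\delta^2/(72B^6)\big).$$
If $c_3\ge\Delta:=144B^6/\delta^2$, then w.h.p. $u^\top Av\le\delta$ for all $4^{n+1}$ pairs.

Grothendieck's inequality [3] states that $\sum A_{ij}\langle y_i,y_j\rangle\le2\max_{u,v}u^\top Av$ for unit vectors. Therefore $\max Q\le-\gamma/32$ w.h.p.

The algorithm computes $\max Q$ to within $\gamma/100$ by semidefinite programming. It answers "unsatisfiable" if the result is below $-\gamma/64$. $\square$

### A.2 Hardness below One Half

Below $1/2$, a tree of 2-clauses can be satisfied identically by tying all its variables to one new variable. A large tree would then need more 3-clauses than a sparse formula supplies. The next lemma removes the large trees without disturbing the distribution.

**Lemma 3** *Fix $k$, $\alpha<1/2$ and $C\ge1$. There are a constant $D$ and a randomized polynomial-time procedure with the following input:*

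* *densities $c$ with $c_2\le\alpha$ and all $c_j\le C$;*
* *an assignment $\zeta$ to a set $Z$ of at most $n^{1/4}$ of $n$ variables;*
* *a 3-CNF $G$ with $N$ variables and $DN$ clauses, where $n\le N\le Cn$.*

*The procedure aborts or outputs a formula $\Phi$ on the $n$ variables, and:*

*(i) Whenever $\Phi$ is output, some substitution of constants and literals of $G$ for its variables extends $\zeta$ and turns each clause into a tautology or a clause containing a clause of $G$. In particular, if $G$ is satisfiable, $\Phi$ has a solution extending $\zeta$.*

*(ii) If $G$ is random as in Assumption 1, the output is within total variation distance $o(1)$ of $P_n(c)$, uniformly in the other inputs.*

**Proof.** Call clauses of width at least 3 *long*. We sample the multiplicities of $P_n(c)$ in stages. Each stage is selected using only earlier outcomes, so unsampled multiplicities remain independent Poisson variables.

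*Step 1.* Sample the 2-clauses $H$, and put $H'=H$. A component of $H'$ is *bad* if it has a cycle, meets $Z$, or has more than $B$ vertices. The constant $B$ is fixed below. While a bad component contains an unprocessed variable $v$, *process* it:

* Sample all long clauses that contain $v$ and no previously processed variable.
* From each, delete the first occurrence of $v$, and add the first two remaining literals to $H'$ as a 2-clause.

Thus every sampled clause contains a clause of $H'$.

We show that this stops early. Choose $\eta>0$ with $\alpha+\eta<1/2$. Put $\Lambda=k^2C$ and $\gamma=\eta/(8\Lambda)$. The number of clauses sampled for one variable is dominated by a Poisson variable of mean $\Lambda$.

Condition on the width of such a clause and the first position of $v$ in it. The added pair is then a uniform pair of literals, conditioned to avoid certain processed variables, possibly including $v$. We may draw these pairs by rejection from one stream of independent uniform pairs. While at most $\gamma n$ variables are processed, each draw is accepted with probability at least $1/4$. So w.h.p. the first $\gamma n$ processed variables consume at most $\eta n$ pairs.

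Let $H^*$ be $H$ together with the first $\eta n$ pairs of the stream. Its graph is random with density below $1/2$. Fix $B$ so that w.h.p. fewer than $\gamma n$ vertices lie in bad components of $H^*$. As long as $H'\subseteq H^*$, every processed variable is one of these vertices. Hence w.h.p. Step 1 ends with $H'\subseteq H^*$.

Consequently, w.h.p. each bad component is a tree with at most one vertex of $Z$, or has one cycle and misses $Z$. Abort otherwise. The other components are *good*. They are trees of at most $B$ vertices, and the unsampled tuples are exactly the long tuples on their variables.

*Step 2.* Call an unsampled tuple *degenerate* if its first three literals do not lie in three different components. Sample the degenerate tuples. Their expected total multiplicity is $O(1)$. W.h.p. the first three literals of each resulting clause meet exactly two components, and these pairs of components are disjoint. Abort otherwise.

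For each such clause, add to $H'$ two of its literals that join the two components. Good components are now trees of at most $2B$ vertices. Tuples that become degenerate through these mergers have expected total multiplicity $O(1/n)$. Give them multiplicity zero.

*Step 3.* In a bad component, the edges can be matched to distinct endpoints outside $Z$. So constants extending $\zeta$ satisfy all its 2-clauses.

Give each good component its own variable $g$ of $G$. Replace its variables by $g$ or $\neg g$ so that the two literals of every edge become complementary. This is possible because the component is a tree. All clauses sampled so far have now become tautologies.

*Step 4.* The substitution maps the first three literals of each remaining tuple to a 3-clause $e$ on distinct variables of $G$. The tuples mapped to a given $e$ have total mean multiplicity
$$\mu(e)\le kCn\cdot\frac{6(2B)^3}{(2n)^3}=\frac{6kCB^3}{n^2}.$$
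Keep the first $\mathrm{Poisson}(DN/2)$ clauses of $G$, aborting if there are too few. For random $G$, up to an error $o(1)$, each 3-clause now has an independent Poisson multiplicity of mean $\nu\ge3D/(8C^2n^2)$. For $D\ge16kC^3B^3$ we have $\nu\ge\mu(e)$.

Retain each occurrence of $e$ with probability $\mu(e)/\nu$. Replace it by a tuple mapped to $e$, chosen in proportion to its mean multiplicity. By Poisson thinning, the remaining tuples receive the right distribution. This proves (ii), and (i) holds by construction. Finite precision and a polynomial time limit add only $o(1)$ to the distance. $\square$

**Proof of Theorem 1(b).** Suppose an algorithm refutes $M_n(c)$ with probability at least $\delta>0$ for infinitely many $n$. Increase every density slightly, keeping $c_2<1/2$. Apply Lemma 3 to $G$, with $Z=\varnothing$ and $N=n$. Run the algorithm on a random subformula of $\Phi$ with the clause counts of $M_n(c)$, which exists w.h.p.

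By (i), a refutation of this subformula refutes $G$. By (ii), one is found with probability at least $\delta-o(1)$. This contradicts Assumption 1. $\square$

### A.3 Analysis of the Propagation Algorithm

Call a variable *dirty* once it has occurred in $K$.

**Lemma 4** *Let $F=P_n(0,\dots,0,r)$, let $t_0\le1$, and suppose $c_2(t)<1$ on $[0,t_0]$. For every $\omega$, with probability $1-O(n^{-3/4})$:*

* *Algorithm 1 returns an assignment of $t_0n+o(n)$ variables;*
* *the final $K$ is a satisfiable 2-CNF;*
* *at most $\log^5n$ variables are dirty, and these include all variables set in failed trials.*

**Proof.** We follow the run until one of the claims below first fails. So we may assume that $K$ is a satisfiable 2-CNF, at most $\log^5n$ variables are dirty, and at most $t_0n+o(n)$ are assigned.

*Sizes of trials.* When a literal $b$ becomes false, every newly exposed clause contains $b$. Suppose $tn$ variables are then assigned. The number of new unit clauses is Poisson with mean at most
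$$k(k-1)(tn)^{k-2}\cdot2(1-t)n\cdot\frac{rn}{(2n)^k}=c_2(t).$$
By Chernoff's bound there is a constant $\lambda<1$ with the following property. With probability $1-O(1/n)$, the first $s$ settings of any trial expose at most $\lambda s+O(\log n)$ new unit clauses, for all $s\le\sqrt n$.

Apart from the first, each variable set in a trial belongs to $K$ or is forced by a new clause. So a trial that has set $h$ variables of $K$ has set or forced $O(h+\log n)$ others. All trials therefore have polylogarithmic size.

*Collisions.* List the new clauses of a trial one at a time. A variable is *active* if it belongs to $K$ or has been set or forced in this trial. A *collision* is a position of a new clause, other than the first occurrence of $b$, that holds an active variable.

A new clause without a collision forces a variable that was not active. Indeed, if it had no unassigned position, it would have been unit and exposed before $b$ became false.

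With $s$ active variables, one setting produces $O(s/n)$ colliding clauses in expectation, and $O(s^2/n^2)$ clauses with two collisions. It follows that, except with probability $\log^{O(1)}n/n$:

1. No trial has two collisions.
2. No trial that starts in $K$ has a collision. There are only polylogarithmically many such trials, since each one that is kept assigns a dirty variable.
3. At most $\log^3n$ trials have a collision before meeting $K$. Each trial does so with conditional probability $O(\log^2n/n)$.

*Trials that meet $K$.* By 1 and 2, such a trial enters $K$ through a single literal. That literal is true in some solution of $K$, because either it is implied by $K$, or the trial began with a free choice and $K$ implies no literal.

Extend this solution by making true the starting literal and the literals forced by new clauses. The variables added in this way are distinct. The result satisfies all exposed clauses, so the trial cannot fail. A kept trial only removes clauses from $K$.

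*Trials that do not meet $K$.* By the same argument, such a trial fails only if it has a collision and the colliding clause forces no fresh variable. Once it is undone, its new clauses are 2-clauses forming a tree plus one edge, disjoint from the old $K$. They are satisfiable, contain every variable set in the trial, and involve $O(\log n)$ variables.

So $K$ remains a satisfiable 2-CNF. By 3, only $O(\log^4n)$ variables become dirty. $\square$

The Poisson formula has exactly $\lfloor rn\rfloor$ clauses with probability $\Theta(n^{-1/2})$. Hence the conclusions of Lemma 4 hold w.h.p. for $F_k(n,r)$.

### A.4 Hardness of the Sample Rejection Problem

**Proof of Theorem 2(a).** Lemma 4 applies with $t_0=1$. So w.h.p. $\tau$ is a solution, and $\tau=\sigma^*$ by Lemma 2.

Let the rejection algorithm close the given values under two rules: apply unit propagation, and make a literal false if making it true leads by propagation to a falsified clause. It rejects if a clause is falsified.

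Every inference of Algorithm 1 uses one of these rules, since the negation of a literal implied by a satisfiable 2-CNF fails under propagation. An inference remains available when more values are given, unless a clause is falsified. If $\tau_i\neq\omega_i$, then $\tau_i$ was inferred from free choices among $x_1,\dots,x_{i-1}$. Hence $(\tau_1,\dots,\tau_{i-1},\omega_i)$ is rejected, and the sampler returns $\tau$. $\square$

**Proof of Theorem 2(b).** By Lemma 1 and Markov's inequality, it suffices to prove the statement about $\sigma^*$.

Put $s=1.28\rho\ge3.84$. If $s\ge k$, then $r2^{-k}\ge1/1.28>\ln2$, and $F$ is unsatisfiable w.h.p. by the first moment. Otherwise put $t_0=1-s/k>0$.

*There are few 2-clauses.* Let $s\le s'<k$ and $u=s'/k$. For $i\in\{0,1,2\}$,
$$(k-i)\ln(1-u)=-s'+\sum_{j\ge1}u^j\Big(\frac ij-\frac{s'}{j+1}\Big).$$
Only the term with $i=2$, $j=1$ can be positive, and it is at most $u/s'=1/k$. Therefore
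$$\Pr(\mathrm{Bin}(k,u)\le1)\le(1+s')e^{-s'}<0.105,\tag{4}$$
$$c_2(1-u)=2\rho s'\big(1-\tfrac1k\big)(1-u)^{k-2}\le2\rho s'e^{-s'}\le\tfrac{2}{1.28}s^2e^{-s}<0.496 .\tag{5}$$
So Lemma 4 applies. Let $E$ be the event that its conclusions hold.

*The output $\tau$ is not extendible.* Work in the Poisson model and condition on a run in $E$. Tuples with at least two unassigned positions and no dirty variable are unexposed. By (4), the number of such clauses violated by a fixed extension of $\tau$ is Poisson with mean at least $0.895\,rn2^{-k}-o(n)$. The expected number of solutions extending $\tau$ is thus at most
$$\exp\Big(\frac{\rho n}{k}\big(1.28\ln2-0.895\big)+o(n)\Big).$$
This is exponentially small, as $1.28\ln 2<0.888$. So for $F_k(n,r)$ too, w.h.p. $E$ holds and no solution extends $\tau$.

*The reduction.* Suppose an algorithm $\mathcal A$ as in the theorem succeeds with probability at least $\delta>0$ for infinitely many $n$. Given a 3-CNF $G$ on $n$ variables, do the following. Answer "unknown" if any step cannot be completed.

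1. Draw $\omega$. Run Algorithm 1 on a Poisson formula, sampling each multiplicity only when it is exposed. Check that $E$ holds, and compute a solution $\zeta$ of the final $K$.
2. Let $t$ be the assigned fraction. Apply Lemma 3 to $G$, the unassigned variables, $\zeta$, and the densities $c_j(t)$. This is allowed by (5). Call the output $\Phi$.
3. Pad each $j$-clause of $\Phi$ by inserting $k-j$ independent uniform literals that are false under $\tau$, at a uniform set of positions. Discard the result if it is an exposed tuple.
4. Form $F$ from the exposed clauses and the padded clauses. Add independent uniform unexposed tuples satisfied by $\tau$ until there are exactly $\lfloor rn\rfloor$ clauses. Shuffle the clauses.
5. If $\mathcal A(F,\omega)$ returns an assignment that does not extend $\tau$, answer "unsatisfiable".

*The answer is always correct.* Suppose $G$ is satisfiable. Then $\Phi$ has a solution extending $\zeta$, and together with $\tau$ it satisfies $F$. Algorithm 1 returns $\tau$ on $(F,\omega)$, because the exposed multiplicities are unchanged. By Lemma 2, $\sigma^*$ extends $\tau$. So Step 5 does not answer "unsatisfiable".

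*The answer is given with constant probability.* Let $G$ be random. By Lemma 3(ii), we may treat $\Phi$ as exactly Poisson at a cost $o(1)$. By (1), Step 3 then gives every unexposed tuple without a true literal an independent Poisson multiplicity of mean $rn/(2n)^k$.

Let $X$ consist of $\omega$, the run, and these multiplicities. Then $X$ has the same law as in the Poisson model. In that model, given $X$, the number of further clauses is Poisson. On $E$ its mean is $\Omega(n)$, since tuples with two true literals and no dirty variable are unexposed. So it takes any given value with probability $O(n^{-1/2})$.

Conditioning on a total of $\lfloor rn\rfloor$ clauses therefore multiplies the probability of each $X$ in $E$ by at most a constant $C'$. Given $X$ and this total, the further clauses are distributed as in Step 4.

Under $F_k(n,r)$, with probability at least $\delta-o(1)$, the event $E$ holds, $\tau$ is not extendible, and $\mathcal A$ succeeds. In the reduction the same event has probability at least $\delta/C'-o(1)$, and it leads to the answer "unsatisfiable". This contradicts Assumption 1. $\square$

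### A.5 Sum-of-Squares Refutations

A *pseudo-expectation of degree $d$* for a CNF is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $d$ on $\{\pm1\}^n$. It must satisfy $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}p^2\ge0$ for $\deg p\le d/2$, and $\tilde{\mathbf E}[q\cdot\mathbf 1(C\text{ is false})]=0$ for every clause $C$ and $\deg q\le d-|C|$. The CNF has an SOS refutation of degree $d$ if no such functional exists. An SOS proof of a rejection is a refutation of $F$ with the rejected values substituted.

For every constant $D$, a random 3-CNF with $Dn$ clauses w.h.p. has a pseudo-expectation of degree $\Omega(n)$ [13, 16].

**Proof of Corollary 1.** Composing a pseudo-expectation for $G$ with the substitution of Lemma 3 gives one of the same degree for $\Phi$ and its subformulas. This proves the lower bound for $c_2<1/2$.

A pseudo-expectation of degree 6 induces a probability distribution on the satisfying values of each 2-clause and 3-clause. Its moments of degree at most 2 therefore define a vector assignment with $Q\ge0$. Appendix A.1 excludes this w.h.p. when $c_2>1/2$ and $c_3\ge\Delta(c_2)$.

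Finally, let $\rho\ge3$ and suppose the sampler succeeds with probability at least $\delta$ for infinitely many $n$. The probability estimates in Appendix A.4 do not depend on running time. So, on the formula built there from a random $G$, with probability bounded away from zero the sampler returns a solution that does not extend $\tau$.

By the proof of Lemma 2, an initial segment of $\tau$ was then rejected. But the substitution of Lemma 3, together with $\tau$, gives $F$ a pseudo-expectation of degree $\Omega(n)$ that fixes this segment, w.h.p. So that rejection has no SOS proof of degree $o(n)$, a contradiction. $\square$
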